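# Announced Attacks Determine the Limits of Robust Control to Within a Factor $O(n\log n)$ Under Symmetric Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does the attacker of a constrained linear system lose by fixing its signal in advance and revealing it as soon as the first sample has acted? We prove that, for convex compact constraints with symmetric state and input sets, the loss in amplitude is at most a factor $O(n\log n)$, where $n$ is the state dimension. The bound holds for time-varying systems and does not depend on the horizon, the dynamics or the shapes of the sets. A factor $n$ is necessary, and no bound holds without symmetry. A family of support function inequalities therefore decides, to within this factor, whether a robust control policy exists. The same bound relates Pontryagin's alternating sum to its open-loop relaxation.

## I. Introduction

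Robust constraint satisfaction is a game in which the controller and the disturbance move in turn. Its solution is a backward recursion of sets [2]. When the disturbance set is scaled by $\alpha$, there is a critical value $\alpha_k^*$ beyond which the $k$-step admissible set $C_k$ is empty. The recursion interleaves Minkowski sums, Minkowski differences and intersections, so this value is hard to analyse.

For autonomous systems, the critical scaling is studied in [3]. Trodden, Maestre and Ishii [1] treat controlled systems through two relaxations. They first drop the intermediate state constraints, which replaces $C_k$ by an alternating sum $T_k$. They then move every addition ahead of every subtraction, which gives a set $S_k$ that can be tested along eigenvectors. They leave open how conservative the resulting conditions are, and what a converse should look like.

The second relaxation makes the attacker *announce* its signal. The attack design problem in [1], a maximum over disturbance sequences of a minimum over input sequences, has the same feature. We ask what the announcement costs. A feedback attacker can surprise the controller $k$ times, whereas an announced attack does so once, and one might expect a loss that grows with $k$.

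The comparison has classical roots. The set $T_k$ is Pontryagin's alternating sum [4]. Open-loop constructions give the value of a linear game under regularity conditions [5]. In general they must be replaced by stochastic ones [6], an idea that we use in Lemma 1. For signals of bounded energy, Arveson's distance formula [7] reduces a causal approximation problem exactly to tests with a single starting time. For a fixed stable system, Boyd and Doyle [8] compare peak and energy gains to within a factor linear in the order. Liu and Ozay [9], [10] study how invariant sets grow with disturbance preview and how fast they converge. Athanasopoulos *et al.* [11] compute invariance margins of polytopic templates under two information patterns. None of these works bounds the ratio of the announced and feedback thresholds in terms of the dimension alone.

We prove such a bound. When the state and input sets are symmetric, the ratio is at most $c\,n\log(2n)$ for an absolute constant $c$, and it can be as large as $n$. This gives a converse condition, under which a robust policy exists. It also separates the two relaxations of [1]. Passing from $T_k$ to $S_k$ costs a factor bounded in terms of $n$, even without symmetry. Passing from $C_k$ to $T_k$ can cost an arbitrarily large factor when $n=2$.

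For security, the result limits what can be gained by denying measurements to an attacker. If a feedback attack succeeds, then so does one of two precomputed signals, larger by the factor above, and a single scalar comparison tells which.

Section II states the problem, and Section III describes both kinds of attack by multipliers. Section IV contains the main results. Examples follow in Section V and conclusions in Section VI. Technical proofs are in the Appendix.

*Notation:* A C-set is a convex compact set containing the origin. Minkowski sum and difference are $\oplus$ and $\ominus$. The support function of $Y$ is $h_Y$, and $\bar h_Y(p)=\frac12(h_Y(p)+h_Y(-p))$. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. All probability spaces are finite.

## II. Problem statement

This section defines the feedback problem, its two relaxations and announced attacks. Over a horizon $k\ge1$, consider
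$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad x_t\in X_t\subset\mathbb R^n,\quad u_t\in U_t,\quad w_t\in\alpha W_t. \tag{1}$$

**Assumption 1.** The sets $X_t$, $U_t$ and $W_t$ are C-sets.

**Assumption 2.** $X_t=-X_t$ and $U_t=-U_t$ for all $t$.

Assumption 1 is in force throughout. A controller that knows $x_t$ but not $w_t$ can satisfy the constraints up to time $k$ exactly from the sets
$$C_{k|k}=X_k,\qquad C_{t|k}=X_t\cap A_t^{-1}\big([C_{t+1|k}\ominus\alpha W_t]\oplus(-B_tU_t)\big). \tag{2}$$
Put $C_k^\alpha=C_{0|k}$ and $\alpha_k^*=\inf\{\alpha\ge0: C_k^\alpha=\emptyset\}$.

For time-invariant data, the relaxations of [1] are
$$T_0^\alpha=X,\qquad T_{j+1}^\alpha=(T_j^\alpha\ominus\alpha A^jW)\oplus A^j(-BU),$$
$$S_j^\alpha=\Big[X\oplus\bigoplus_{\ell=0}^{j-2}A^\ell(-BU)\Big]\ominus\bigoplus_{\ell=0}^{j-1}\alpha A^\ell W .$$
Let $\alpha_k^T$ be the infimum of the $\alpha$ for which $T_k^\alpha=\emptyset$. Let $\alpha_k^S$ be the infimum of those for which $S_j^\alpha=\emptyset$ for some $j\le k$. By [1, Props. 2 and 3],
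$$\alpha_k^*\le\alpha_k^T\le\alpha_k^S. \tag{3}$$

**Definition 1.** An *announced attack* with starting time $t_0\in\{1,\dots,k\}$ is a sequence $w_t\in\alpha W_t$, $t_0-1\le t<k$. It *succeeds from* $\tilde x\in\mathbb R^n$ if, with $x_{t_0}=\tilde x+w_{t_0-1}$, no admissible inputs $u_{t_0},\dots,u_{k-1}$ keep $x_t\in X_t$ for $t_0\le t\le k$.

Here $\tilde x$ stands for $A_{t_0-1}x_{t_0-1}+B_{t_0-1}u_{t_0-1}$, so only the first sample is unforeseen. That much surprise is needed for any comparison. For $x_{t+1}=u_t+w_t$ with $U=W=[-1,1]$ and $X=[-\epsilon,\epsilon]$, a controller that foresees every sample tolerates $\alpha=1$, while $\alpha_k^*=\epsilon$.

## III. Attacks and multiplier sequences

Announced attacks correspond to deterministic multipliers, and feedback attacks to random ones. Define the seminorms
$$d_t(p)=\bar h_{W_{t-1}}(p),\qquad g_t(p,p')=\bar h_{X_t}(p-A_t^\top p')+\bar h_{U_t}(B_t^\top p'),$$
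with $g_k(p,p')=\bar h_{X_k}(p)$. Let $\hat\alpha_k\in[0,\infty]$ be the supremum of the $\alpha$ such that
$$\alpha\sum_{t=t_0}^k d_t(p_t)\le\sum_{t=t_0}^k g_t(p_t,p_{t+1}) \tag{4}$$
for all $t_0$ and all $p_{t_0},\dots,p_k\in\mathbb R^n$, where $p_{k+1}=0$.

**Proposition 1.** (i) If $\alpha>\hat\alpha_k$, there are two announced attacks $w^\pm$ with the same starting time such that, from every $\tilde x$, at least one succeeds. In particular, $\alpha_k^*\le\hat\alpha_k$.

(ii) If all $X_t,U_t,W_t$ are symmetric and $\alpha\le\hat\alpha_k$, no announced attack succeeds from $\tilde x=0$.

*Proof.* Every trajectory satisfies
$$p_{t_0}^\top\tilde x+\sum_{t=t_0}^k p_t^\top w_{t-1}=p_k^\top x_k+\sum_{t=t_0}^{k-1}\big[(p_t-A_t^\top p_{t+1})^\top x_t-p_{t+1}^\top B_tu_t\big]. \tag{5}$$
Take $p$ violating (4). Let $w^+_{t-1}$ maximize, and $w^-_{t-1}$ minimize, $p_t^\top w$ over $\alpha W_{t-1}$. If both attacks could be survived from one $\tilde x$, subtracting the two instances of (5) would give (4). Hence $C_{t_0|k}\ominus\alpha W_{t_0-1}$ is empty, and so is $C_k^\alpha$.

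For (ii), the sequences that can be survived from $0$ form a linear image of $\prod X_t\times\prod U_t$. By (5), its support function is the right side of (4). The left side is the support function of $\prod\alpha W_{t-1}$. ∎

**Lemma 1.** Let Assumption 2 hold and $C_k^\alpha=\emptyset$. Then there are $t_0$, a filtration $(\mathcal F_t)$ and adapted random vectors $z_{t_0},\dots,z_k$, with $z_{k+1}=0$, such that
$$\sum_{t=t_0}^k\mathbb E\,g_t\big(z_t,\mathbb E[z_{t+1}|\mathcal F_t]\big)<2\alpha\sum_{t=t_0}^k\mathbb E\,d_t(z_t). \tag{6}$$

A proof is in Appendix A.

## IV. How much larger must an announced attack be?

### A. Main results

**Theorem 1.** There is an absolute constant $c$ such that, under Assumptions 1 and 2, for every system (1) and every $k$,
$$\alpha_k^*\le\hat\alpha_k\le c\,n\log(2n)\,\alpha_k^*.$$

**Corollary 1.** Let the data be time-invariant, let Assumption 2 hold, and put $\hat\alpha_\infty=\inf_k\hat\alpha_k$. Then $X$ contains a nonempty robust control invariant set if $\alpha<\hat\alpha_\infty/(c\,n\log(2n))$, and none if $\alpha>\hat\alpha_\infty$.

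*Proof.* In the first case the nested compact sets $C_k^\alpha$ are all nonempty. Their intersection is nonempty and, as $U$ is compact, robust control invariant [2]. In the second case some $C_k^\alpha$ is empty. ∎

**Corollary 2.** For time-invariant data, $\alpha_k^S\le c\,n\log(2n)\,\alpha_k^T$ under Assumption 2. Without Assumption 2, the bound holds with an extra factor $(n+1)/2$.

*Proof.* Fix $\alpha<\alpha_k^S$. Consider (1) with $A_t=I$, $B_t=A^{k-1-t}B$, $W_t=A^{k-1-t}W$ and $X_k=X$. For $t<k$, let $X_t$ be the Euclidean ball of radius $\varrho$. For large $\varrho$, (2) gives $C_{t|k}=T_{k-t}$ at every scaling, so the critical value of this system is $\alpha_k^T$.

Since $S^\alpha_{k-t_0+1}\ne\emptyset$, comparing widths gives (4) for constant multipliers. Replacing every $p_t$ by $p_k$ alters the terms that do not involve $\varrho$ by at most a fixed multiple of $\sum_{t<k}|p_t-p_{t+1}|$. The right side of (4) contains $\varrho$ times this sum. Thus (4) holds for all $p$ when $\varrho$ is large, and Theorem 1 applies.

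In general, each convex compact $Y\subset\mathbb R^n$ contains a translate of $(Y\oplus(-Y))/(n+1)$ [12], whose support function is $2\bar h_Y/(n+1)$. Replace $X$ and $-BU$ by these sets and $\alpha$ by $2\alpha/(n+1)$. Translations do not affect emptiness of $T_k$. ∎

The rest of this section proves Theorem 1. We attach $n$ time scales to a least-squares problem built from Lemma 1. We then split the random multipliers into pieces, each of which essentially occupies $O(\log n)$ octaves of scales, and bound the pieces by deterministic tests.

### B. A least-squares form

Fix $\alpha>\alpha_k^*$ and take $z_t$ from Lemma 1. Some $d_t$ is nonzero, so $\hat\alpha_k<\infty$. Put $q_t=\hat\alpha_kd_t$ and $\xi_t=(z_t,\mathbb E[z_{t+1}|\mathcal F_t])$.

Since (6) is strict, we may enlarge each $g_t$ slightly to a norm on $\mathbb R^{2n}$, and choose $\omega_t>\mathbb E g_t(\xi_t)$ with $L:=\sum_t\omega_t<2\alpha\sum_t\mathbb E d_t(z_t)$. It suffices to prove
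$$\sum_t\mathbb E\,q_t(z_t)\lesssim nL\log(2n). \tag{7}$$

We use a change of density, as in [13]. Let $\Sigma_t=\mathbb E[\xi_t\xi_t^\top/g_t(\xi_t)]$, with $0/0=0$. On the compact set with support function $g_t$ we have $x^\top\Sigma_tx\le\mathbb Eg_t(\xi_t)<\omega_t$. Hence $x^\top\Sigma_t'x\le\omega_t$ there for a nonempty open set of matrices $\Sigma'_t\succ\Sigma_t$. Choose one whose inverse has invertible off-diagonal $n\times n$ blocks, and put $M_t=\omega_t^{1/2}(\Sigma_t')^{-1/2}$. By Cauchy–Schwarz, for all vectors $\xi$ and matrices $Q$,
$$g_t(\xi)\le|M_t\xi|,\qquad \mathbb E|QM_t\xi_t|\le\omega_t\|Q\|_F. \tag{8}$$

Now minimize $\sum_{j\ge t}|M_j(p_j,p_{j+1})|^2/\omega_j$ for given $p_t$. Dynamic programming gives $p_{j+1}=F_jp_j$ for $j<k$, and our choice of blocks makes $F_j$ invertible. After an invertible change of variable at each time, we may assume $F_j=I$. The minimizing sequences are then constant.

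Relabel time $t$ by $s=\omega_t+\dots+\omega_k$. The labels form a finite set $\mathcal S\subset(0,L]$. Let $s^-$ be the next smaller label, or $0$ if there is none. Labels run backwards in time, so $\mathcal F_s\supseteq\mathcal F_\tau$ for $s\le\tau$.

A *path from* $\tau\in\mathcal S$ is a family $(p_s)_{s\in\mathcal S,\,s\le\tau}$, with $p_0=0$. Write $g_s[p]=g_s(p_s,p_{s^-})$. The *residual* $\rho[p]$ is the function equal to $M_s(p_s,p_{s^-})/\omega_s$ on $(s^-,s]$. The constant path $v$ has residual $R(\cdot)v$, where $R$ is piecewise constant and injective near $0$. Put
$$G_j(s)=\int_0^s(s-\sigma)^jR(\sigma)^\top R(\sigma)\,d\sigma,\qquad N_s(v)=\int_0^s|Rv|,$$
and let $\langle v,v'\rangle_s=v^\top G_0(s)v'$, with norm $|\cdot|_s$.

Only the following three facts are used from now on. By (4) and (8), every path from $\tau$ satisfies
$$\sum_{s\le\tau}q_s(p_s)\le\sum_{s\le\tau}g_s[p],\qquad g_s[p]\le\int_{s^-}^s|\rho[p]|. \tag{9}$$
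By optimality of constant paths, $Rv$ is orthogonal on $(0,s]$ to the residual of any path that vanishes at $s$. Hence
$$\langle v,p_s\rangle_s=\int_0^s(Rv)^\top\rho[p]. \tag{10}$$
Finally, let $P^\tau$ be the random path $P^\tau_s=\mathbb E[z_s|\mathcal F_\tau]$. By (8) and Jensen's inequality, $p=P^\tau$ satisfies
$$\mathbb E\,g_s[p]\le s-s^-,\qquad\mathbb E|Q\rho[p](\sigma)|\le\|Q\|_F. \tag{11}$$

### C. Time scales

For $s\in(0,L]$, let $G_2\varphi_i=r_i^2G_0\varphi_i$, with $0<r_1\le\dots\le r_n\le s$ and $\varphi_i$ orthonormal for $\langle\cdot,\cdot\rangle_s$. Put
$$b_i=R(s)\varphi_i,\qquad\eta_i=r_i|b_i|^2,\qquad\eta=\sum_i\eta_i,\qquad\theta(s)=\int_0^s(1+\eta).$$
Throughout, $\lambda$ ranges over the integer powers of two. The *band* $V_\lambda(s)$ is the span of the $\varphi_i$ with $\lambda\le r_i<2\lambda$.

**Lemma 2.** (i) $|\dot r_i|\le1+\eta$ almost everywhere, $\int_0^L|\dot r_i|\le2L$, and $\theta(L)\le3nL$.

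(ii) $N_s(v)\le3\sqrt\lambda\,|v|_s$ for $v\in V_\lambda(s)$.

*Proof.* Near $0$, $r_i=s/\sqrt3$. The $G_j$ are piecewise polynomial, so the $r_i$ are continuous and piecewise analytic by Rellich's theorem [14]. From $\dot G_0=R^\top R$ and $\dot G_2=2G_1$ we get
$$\dot r_i=\varphi_i^\top G_1\varphi_i/r_i-\eta_i/2.$$
The first term lies in $[0,1]$ by Cauchy–Schwarz. Since $r_i\ge0$ starts at $0$, this gives $\int\eta_i\le2L$ and (i). For (ii), Cauchy–Schwarz with the weight $1+(s-\sigma)^2/(2\lambda)^2$ gives $N_s(v)^2\le\pi\lambda\cdot2|v|_s^2$. ∎

For a seminorm $q$, let $\chi_\lambda(\tau;q)$ be the supremum of $\mathbb Eq(v)$ over random $v\in V_\lambda(\tau)$ such that $\mathbb E|\langle\varphi,v\rangle_\tau|\le\sqrt\lambda|\varphi|_\tau$ for all $\varphi\in V_\lambda(\tau)$.

**Lemma 3.** Let $\tilde q_s$, $s\in\mathcal S$, be seminorms with $\sum_{s\le\tau}\tilde q_s\le N_\tau$ for all $\tau$. For any sets $\mathcal T_\lambda\subseteq\mathcal S$ and any $\kappa\ge2$,
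$$\sum_{s,\lambda}\ \max_{\tau\in\mathcal T_\lambda,\,\tau\ge s}\chi_\lambda(\tau;\tilde q_s)\lesssim\min\Big\{n^2L,\ n\log\kappa\,\Big(L+\kappa^{-2}\sum_\lambda\lambda\,\#\mathcal T_\lambda\Big)\Big\},$$
where an empty maximum is zero.

The second bound is nearly linear in $n$, but it requires each band to be sampled sparsely. The next lemma provides such a sampling.

### D. Splitting the random multipliers

Let $\varepsilon=(2n)^{-2}$, and let $\kappa$ be the least power of two with $\kappa\ge(2n)^{14}$.

**Lemma 4.** There is a finite family of *epochs* $E=\mathcal S\cap[a_E,\tau_E]$, with $a_E,\tau_E\in\mathcal S$. Each carries a size $\Lambda_E\in\kappa^{\mathbb Z}$ and a random path $\delta^E$ from $\tau_E$, and the following hold.

(i) Epochs of equal size are disjoint, and the family splits into $2n$ subfamilies of disjoint epochs. Moreover, $\theta(\tau_E)-\theta(a_E)\le\varepsilon^2\Lambda_E$ and $\sum_E\Lambda_E\lesssim\kappa L/n$.

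(ii) The path $\delta^E/2$ satisfies (11). For $s\in E$ and $\varphi\in V_\lambda(s)$,
$$\mathbb E|\langle\varphi,\delta^E_s\rangle_s|\lesssim\sqrt\lambda\,|\varphi|_s,$$
with an extra factor $\varepsilon$ on the right if $\lambda\ge\kappa\Lambda_E$.

(iii) For every $s\in\mathcal S$,
$$\mathbb Eq_s(z_s)\le\sum_{E\ni s}\mathbb Eq_s(\delta_s^E)+O(\varepsilon)\sum_\lambda\chi_\lambda(s;q_s).$$

**Lemma 5.** For each epoch one can write $\delta^E_{a_E}-\delta^E_{\tau_E}=v_E'+v_E''$ so that
$$\sum_E\mathbb E N_{a_E}(v'_E)\lesssim nL\log\kappa,\qquad\sum_E\big(\mathbb E|v''_E|_{a_E}\big)^2\lesssim nL .$$

Lemmas 3, 4 and 5 are proved in Appendices B, C and D.

### E. Proof of Theorem 1

The first inequality is Proposition 1. To prove (7), we write $\delta_s^E=\delta^E_{\tau_E}+(\delta_s^E-\delta^E_{\tau_E})$ in Lemma 4(iii) and treat the two parts separately.

*The constant part.* Put $\tilde q_s(v)=\frac12\big(q_s(v)+\int_{s^-}^s|Rv|\big)$. By (9) for constant paths, these seminorms satisfy the hypothesis of Lemma 3. We claim that
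$$\sum_E\sum_{s\in E}\mathbb E\,\tilde q_s(\delta^E_{\tau_E})\lesssim nL\log\kappa. \tag{12}$$
Decompose $\delta^E_{\tau_E}$ along the bands at $\tau_E$ and use Lemma 4(ii).

- The bands $\lambda<\Lambda_E/\kappa$ contribute at most $\sum_iN_{\tau_E}(\varphi_i)\,\mathbb E|\langle\varphi_i,\delta^E_{\tau_E}\rangle_{\tau_E}|\lesssim n\Lambda_E/\kappa$, the sum being over $r_i<\Lambda_E/\kappa$. The total is $O(L)$.
- For $\Lambda_E/\kappa\le\lambda<\kappa\Lambda_E$, place $\tau_E$ in $\mathcal T_\lambda$. Each pair $(s,\lambda)$ occurs for at most two epochs, and $\sum_\lambda\lambda\,\#\mathcal T_\lambda\le\kappa\sum_E\Lambda_E\lesssim\kappa^2L$. The second bound of Lemma 3 gives $O(nL\log\kappa)$.
- The remaining bands carry the factor $\varepsilon$, and each $s$ lies in at most $2n$ epochs. The first bound of Lemma 3, with $\mathcal T_\lambda=\mathcal S$, gives $O(\varepsilon n^3L)=O(nL)$.

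This proves (12). The first bound of Lemma 3 also shows that the error terms in Lemma 4(iii) sum to $O(L)$.

*The varying part.* Define a random path $p^E$ from $L$ by
$$p^E_s=\begin{cases}0,&s\ge\tau_E,\\ \delta_s^E-\delta^E_{\tau_E},&s\in E,\\ v_E'+v_E'',&0<s\le a_E,\end{cases}$$
and let
$$\Gamma_E=\sum_{s\in E}q_s(p_s^E)-\sum_{a_E<s\le\tau_E}g_s[p^E]-N_{a_E}(v_E').$$
Fix a subfamily of disjoint epochs and discard those with $\mathbb E\Gamma_E\le0$. For each remaining $E$, select the outcome that minimizes $|v_E''|_{a_E}/\Gamma_E$ among those with $\Gamma_E>0$. Rescale the selected path by the positive factor $\mathbb E\Gamma_E/\Gamma_E$. This gives a deterministic path $\bar p^E$, with tail $\bar v_E'+\bar v_E''$, whose value of $\Gamma_E$ is $\mathbb E\Gamma_E$ and for which $|\bar v''_E|_{a_E}\le\mathbb E|v_E''|_{a_E}$.

Apply (9) to $\sum_E\pm\bar p^E$ with independent uniform signs, and average over the signs. By Jensen's inequality and disjointness, the left side is at least $\sum_E\sum_{s\in E}q_s(\bar p^E_s)$. On the right, use the triangle inequality on everything except the tails $\bar v_E''$. This leaves
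$$\sum_E\mathbb E\Gamma_E\le\mathbb E_\pm\int_0^L\Big|\sum_E\pm\mathbf 1_{\sigma\le a_E}R(\sigma)\bar v_E''\Big|\,d\sigma\le\Big(L\sum_E|\bar v_E''|_{a_E}^2\Big)^{1/2}.$$
Summing over the $2n$ subfamilies, Cauchy–Schwarz and Lemma 5 give $\sum_E\mathbb E\Gamma_E\lesssim nL$.

By (9) and Lemma 4(ii),
$$\mathbb E\sum_{a_E<s\le\tau_E}g_s[p^E]\le2(\tau_E-a_E)+2\sum_{s\in E}\mathbb E\tilde q_s(\delta^E_{\tau_E}).$$
Since $\sum_E(\tau_E-a_E)\le2nL$, (12) and Lemma 5 yield $\sum_E\sum_{s\in E}\mathbb Eq_s(p^E_s)\lesssim nL\log\kappa$. Together with (12) and Lemma 4(iii), this proves (7), because $\log\kappa\lesssim\log(2n)$. ∎

## V. Illustrative examples and applications

### A. A factor $n$ is necessary

Let $Ae_i=e_{i+1}$ for $i<n$, $Ae_n=0$ and $B=e_1$. Take $U=[-1,1]$, $W=BU$ and $X=\{x:\|x\|_1\le1\}$.

At $\alpha=1$ and from $\tilde x=0$, the controller can cancel every announced sample after the first. Thus $\hat\alpha_k\ge1$ by Proposition 1. Also $0\in S_j^1$ for all $j$, so $\alpha_k^S\ge1$. On the other hand, induction gives, for $j\le n$,
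$$T_j^\alpha=\Big\{x:\sum_{i\le j}\max(|x_i|-1,0)+\sum_{i>j}|x_i|\le1-j\alpha\Big\}.$$
Hence $\alpha_k^*\le\alpha_k^T\le1/n$ for $k\ge n$. Theorem 1 and the symmetric case of Corollary 2 are therefore optimal up to the logarithm and the constant.

### B. Intermediate constraints cannot be dropped

For $0<\epsilon\le1$, take
$$A=\begin{bmatrix}1&\epsilon\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad X=W=[-1,1]^2,\quad U=[-1/\epsilon,1/\epsilon].$$
At $\alpha=1/3$, $T_1$ is a box whose first half-width is $2/3$. Each later step subtracts $(1+\epsilon)/3$ from this half-width and then adds $1$. So $\alpha_k^S\ge\alpha_k^T\ge1/3$ for all $k$.

The multipliers $p_t=e_1$, however, give $\alpha_k^*\le\hat\alpha_k\le\epsilon+1/k$. Any condition that proceeds through emptiness of $T_k$ or $S_k$ can thus be arbitrarily conservative in two dimensions.

### C. Symmetry cannot be dropped

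Take $A,B,U,W$ from Section V-A with $n=2$, and let
$$X=\{x:\|x\|_\infty\le2,\ x_1-x_2\le\epsilon\}.$$
At $\alpha=1$, every announced attack is survived from $\tilde x=(1,2)$ by cancelling the samples after the first. Thus $\hat\alpha_k\ge1$.

A feedback controller must choose $u_t+\alpha\le(x_t)_1+\epsilon$. The attacker then plays $-\alpha e_1$, and the first coordinate falls by at least $2\alpha-\epsilon$. Hence $\inf_k\alpha_k^*\le\epsilon/2$.

### D. Attack design

Let Assumption 2 hold and $C_k^\alpha=\emptyset$. At any scaling above $c\,n\log(2n)\,\alpha$, some multiplier sequence $p$ violates (4) and yields the signals $w^\pm$ of Proposition 1. The attacker applies whichever makes the left side of (5) larger in absolute value, and this requires one comparison of $p_{t_0}^\top\tilde x$ with a threshold. An attacker with no measurement can toss a fair coin. It then forces a violation by time $k$ with probability at least $1/2$ against every causal controller.

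## VI. Conclusions and future work

Under symmetric state and input constraints, announced attacks locate the critical disturbance scaling to within $O(n\log n)$, uniformly in the horizon and the dynamics. The same factor bounds the effect of reordering Pontryagin's alternating sum. We have not determined whether the logarithm is necessary, nor estimated the constant $c$. Each inequality (4) is cheap to check, but finding the best multipliers is a nonconvex problem, and its efficient approximation remains to be studied.

## Appendix

### A. Proof of Lemma 1

Replace $W_t$ by the larger set $W_t\oplus(-W_t)$, whose support function is $2d_{t+1}$. Then $C_k^\alpha$ remains empty. The sets $Y_t=C_{t|k}\ominus\alpha W_{t-1}$ are convex and symmetric, so $Y_{t+1}\ne\emptyset$ implies $0\in Y_{t+1}$ and $0\in C_{t|k}$.

There is therefore a largest $t_0\ge1$ with $Y_{t_0}=\emptyset$. For $t\ge t_0$, put $f_t=h_{C_{t|k}}-2\alpha d_t$. Then $f_t\ge0$ for $t>t_0$, and $f_{t_0}(z_{t_0})<0$ for some $z_{t_0}$. For $t_0\le t<k$,
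$$h_{Y_{t+1}}(p')=\inf_{\mathbb Ez=p'}\mathbb Ef_{t+1}(z),\qquad h_{C_{t|k}}(p)=\inf_{p'}\big[g_t(p,p')+h_{Y_{t+1}}(p')\big].$$
Indeed, both right sides are finite and sublinear, so each is the support function of its set of linear minorants. In the first case this set is $Y_{t+1}$. In the second, substituting $p=p''+A_t^\top p'$ shows that it is $\{x\in X_t:A_tx\in Y_{t+1}\oplus B_tU_t\}$.

Given the past, choose the law of $z_{t+1}$ to nearly attain both infima at $p=z_t$. Since $h_{C_{k|k}}=g_k(\cdot,0)$, summation shows that the left side of (6) minus the right side can be made arbitrarily close to $f_{t_0}(z_{t_0})<0$. ∎

### B. Proof of Lemma 3

Let $\mathcal H=L^2([0,L];\mathbb R^{2n})$. For a bounded linear map $Z:\mathcal H\to\mathbb R^n$, let $\nu(Z;q)$ be the infimum of $\sum_jq(v_j)\|f_j\|$ over finite representations $Z=\sum_jv_j\langle f_j,\cdot\rangle$. This is a continuous seminorm in $Z$. It is monotone and superadditive in $q$, and it is the trace norm when $q$ is a Euclidean norm. For random $f\in\mathcal H$,
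$$\mathbb Eq(Zf)\le\nu(Z;q)\sup_{\|f'\|=1}\mathbb E|\langle f',f\rangle|. \tag{13}$$

Let $\mathsf L_jf=\int_0^s(s-\sigma)^jR^\top f$, so that $\mathsf L_i\mathsf L_j^*=G_{i+j}$. Put $K=(G_0+\lambda^{-2}G_2)^{-1}$, $y_i=r_i/\lambda$ and
$$Z_\lambda(s)=\lambda^{-1/2}K\mathsf L_1=\sqrt\lambda\sum_i\frac{y_i}{1+y_i^2}\,\varphi_i\langle f_i,\cdot\rangle, \tag{14}$$
where the $f_i=\mathsf L_1^*\varphi_i/r_i$ are orthonormal. Since $y/(1+y^2)\ge2/5$ on $[1,2]$, inverting $Z_\lambda$ on the band and using (13) gives $\chi_\lambda(\tau;q)\le\frac52\nu(Z_\lambda(\tau);q)$.

Differentiation gives
$$\dot Z_\lambda=\lambda^{-1/2}K\mathsf L_0(I-2\lambda^{-2}\mathsf L_1^*K\mathsf L_1)-KR^\top RZ_\lambda.$$
The operator in parentheses is a contraction. Hence, for some $f_i'$ with $\|f_i'\|\le1$,
$$\dot Z_\lambda=\sum_i\frac{\varphi_i}{1+y_i^2}\Big(\frac{\langle f_i',\cdot\rangle}{\sqrt\lambda}-b_i^\top RZ_\lambda\Big),\qquad\|RZ_\lambda\|_F^2=\sum_i\frac{\eta_iy_i}{(1+y_i^2)^2}. \tag{15}$$
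We repeatedly use $\sum_\lambda\sqrt{y_i+y_i^2}/(1+y_i^2)\lesssim1$.

*First bound.* For $\tau\ge s$ we have $\nu(Z_\lambda(\tau);\tilde q_s)\le\nu(Z_\lambda(L);\tilde q_s)+\int_s^L\nu(\dot Z_\lambda;\tilde q_s)$. By superadditivity, the sum over $s$ is at most
$$\nu(Z_\lambda(L);N_L)+\int_0^L\nu(\dot Z_\lambda(\sigma);N_\sigma)\,d\sigma.$$
As $N(\varphi_i)\le3\sqrt{r_i}$, (14) gives $\sum_\lambda\nu(Z_\lambda(L);N_L)\lesssim\sum_ir_i\le nL$. Likewise (15) gives
$$\sum_\lambda\nu(\dot Z_\lambda;N)\lesssim n+\Big(\sum_i\sqrt{\eta_i}\Big)^2\le n(1+\eta).$$
Lemma 2(i) now yields $O(n^2L)$.

*Second bound.* For fixed $\lambda$, let
$$\psi(x)=\min\{x,\kappa^4x^2/\lambda\}+x^2/\lambda,\qquad\|v\|_s^2=\int_0^s\psi(s-\sigma)|R(\sigma)v|^2d\sigma.$$
Both $\|v\|_s$ and $|v|_s$ increase with $s$. Since $\int_0^\infty(\lambda\kappa^{-4}+\psi)^{-1}\lesssim\log\kappa$, Cauchy–Schwarz gives
$$N_s(v)^2\lesssim\log\kappa\,\big(\lambda\kappa^{-4}|v|_s^2+\|v\|_s^2\big). \tag{16}$$

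List $\mathcal T_\lambda$ as $\tau_1>\tau_2>\cdots$. Put $\Delta_1=Z_\lambda(\tau_1)$ and $\Delta_j=Z_\lambda(\tau_j)-Z_\lambda(\tau_{j-1})$. By telescoping and superadditivity, the contribution of $\lambda$ is at most $\frac52\sum_j\nu(\Delta_j;N_{\tau_j})$. The trace norm of two stacked operators is at most the sum of their trace norms. Also, $\nu(\Delta_j;|\cdot|_{\tau_j})\le n\sqrt\lambda$ by (14) and monotonicity. Thus (16) bounds the contribution by a constant times
$$\sqrt{\log\kappa}\Big(n\kappa^{-2}\lambda\,\#\mathcal T_\lambda+\nu(Z_\lambda(L);\|\cdot\|_L)+\int_0^L\nu(\dot Z_\lambda(\sigma);\|\cdot\|_\sigma)\,d\sigma\Big). \tag{17}$$

In the basis $(\varphi_i)$ we have $G_0=I$ and $G_1^2\preceq G_2=\operatorname{diag}(r_i^2)$. Operator monotonicity of the square root [15] gives $G_1\preceq\operatorname{diag}(r_i)$. Treating separately the indices with $r_i\le\lambda\kappa^{-4}$ and the others, we obtain
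$$\Big\|\sum_ic_i\varphi_i\Big\|_s^2\le2\sum_i\psi(r_i)c_i^2,\qquad\psi(r_i)=r_i\big(\min\{1,\kappa^4y_i\}+y_i\big).$$
Hence the middle terms in the parentheses of (17) sum to $O(nL)$. The trace norm of a product is at most the product of the Frobenius norms, so (15) and Cauchy–Schwarz in $\lambda$ give
$$\sum_\lambda\nu(\dot Z_\lambda;\|\cdot\|)\lesssim n+\Big(\sum_{\lambda,i}\eta_i\frac{\min\{1,\kappa^4y_i\}+y_i}{(1+y_i^2)^2}\Big)^{1/2}\Big(\sum_\lambda\|RZ_\lambda\|_F^2\Big)^{1/2}\lesssim n+\eta\sqrt{\log\kappa}.$$
Integrating and substituting in (17) completes the proof. ∎

### C. Proof of Lemma 4

*Windows.* For $\Lambda\in\kappa^{\mathbb Z}$, a *window of size* $\Lambda$ is the preimage under $\theta$ of an interval $(j\varepsilon^2\Lambda,(j+1)\varepsilon^2\Lambda]$. Windows of different sizes are nested or disjoint. Call a window *active* if some $r_i$ takes a value in $[\Lambda,\kappa\Lambda)$ on it.

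By Lemma 2(i), that $r_i$ then stays in $[\Lambda/2,2\kappa\Lambda]$ on the whole window. Each point therefore lies in between $1$ and $2n$ active windows. Active windows that do not contain $L$ have $\theta$-length $\varepsilon^2\Lambda$, and the others have $\Lambda\le L$. So the sizes of the active windows sum to $O(n^2\varepsilon^{-2}L)$.

*Classes.* Let $I=(s_0,s_1]$ be active, of size $\Lambda$. Since $r_i(s)\le s\le\theta(s)$, we have $s_0>0$. For $\tau\in\mathcal S\cap I$, the vectors $\zeta_\tau=\int_0^{s_0}R^\top\rho[P^\tau]$ form a martingale as $\tau$ decreases. By (11), $\mathbb E|\varphi^\top\zeta_\tau|\le N_{s_0}(\varphi)$.

John's theorem [12] provides a Euclidean norm with $\|\cdot\|\le N_{s_0}\le\sqrt n\|\cdot\|$. In its dual norm, $\mathbb E\|\zeta_\tau\|_*$ is monotone in $\tau$ and at most $n^{3/2}$. Cut $\mathcal S\cap I$ into $O(n^3\varepsilon^{-2})$ consecutive *classes*, on each of which this quantity varies by at most $\varepsilon^2n^{-3/2}$.

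For $\tau\le\tau'$ in one class, let $m=\mathbb E[\|\zeta_\tau\|_*|\mathcal F_{\tau'}]$ and $J=\|\zeta_\tau\|_*/m$, with $J=1$ if $m=0$. Define the path $\delta=P^\tau-JP^{\tau'}$ from $\tau$. Since $\mathbb E[J|\mathcal F_{\tau'}]=1$, the path $\delta/2$ satisfies (11), and
$$\mathbb Eq_s(P_s^\tau)\le\mathbb Eq_s(P_s^{\tau'})+\mathbb Eq_s(\delta_s). \tag{18}$$

Under the conditional law with density $J$, the unit vector $\zeta_\tau/\|\zeta_\tau\|_*$ has mean $\zeta_{\tau'}/m$. Bounding its mean deviation by its standard deviation gives
$$\mathbb E\|\zeta_\tau-J\zeta_{\tau'}\|_*\le\mathbb E\sqrt{m^2-\|\zeta_{\tau'}\|_*^2}\le\sqrt{2\,\mathbb Em\;\mathbb E(m-\|\zeta_{\tau'}\|_*)}\le\sqrt2\,\varepsilon.$$
Let $s\in\mathcal S\cap I$ with $s\le\tau$, and let $\varphi\in V_\lambda(s)$ with $\lambda\ge\Lambda$. Splitting (10) at $s_0$, and using $s-s_0\le\varepsilon^2\Lambda$, gives
$$\mathbb E|\langle\varphi,\delta_s\rangle_s|\le\sqrt2\,\varepsilon N_{s_0}(\varphi)+2\sqrt{s-s_0}\,|\varphi|_s\lesssim\varepsilon\sqrt\lambda\,|\varphi|_s. \tag{19}$$

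*Epochs.* The *ancestors* of an active window $I$ are the active windows of larger size that contain it. Write $c_I(s)$ for the largest element of the class of $s$ in $I$.

For each class of $I$, with largest element $\tau$, let $E$ consist of those members that share the class of $\tau$ in every ancestor. Let $\Lambda_E$ be the size of $I$. If $I$ has no ancestor, put $\delta^E=P^\tau$. Otherwise let $\tau'$ be the minimum of $c_{I'}(\tau)$ over the ancestors $I'$, and construct $\delta^E=P^\tau-JP^{\tau'}$ as above in the smallest ancestor.

For (i), group the epochs by the number of ancestors of their window. The counts above give $\sum_E\Lambda_E\lesssim n^5\varepsilon^{-4}L\lesssim\kappa L/n$.

The first bound in (ii) follows from (10), (11) and Lemma 2(ii). Suppose $V_\lambda(s)\ne\{0\}$ with $s\in E$ and $\lambda\ge\kappa\Lambda_E$. Then $I$ has an ancestor of size at most $\lambda$, so (19) applies.

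For (iii), let $I_1,\dots,I_\ell$ be the active windows containing $s$, in order of increasing size. Put $\tau_0=s$ and $\tau_j=\min_{i\ge j}c_{I_i}(s)$. Then $\tau_j\le\tau_{j+1}$ lie in one class of $I_{j+1}$. Apply (18) successively, starting from $P_s^s=z_s$.

Steps with $\tau_j=\tau_{j+1}$ contribute nothing. Every other step with $j\ge1$ contributes $\mathbb Eq_s(\delta_s^E)$ for an epoch $E\ni s$ of $I_j$, and so does the last term $\mathbb Eq_s(P_s^{\tau_\ell})$. For $j=0$, every nonzero band at $s$ has $\lambda$ at least the size of $I_1$. Thus (19) bounds this step by $O(\varepsilon)\sum_\lambda\chi_\lambda(s;q_s)$. ∎

### D. Proof of Lemma 5

Fix an epoch and drop the index $E$. Work in the basis $\varphi_i(a)$, in which $G_0(a)=I$ and $G_2(a)=H^2$ with $H=\operatorname{diag}(r_i(a))$. Let $\Pi_\lambda$ project onto $V_\lambda(a)$, and put
$$G=G_0(\tau),\qquad D=(I-G^{-1})^{1/2},\qquad\gamma_\lambda=\lambda\|D\Pi_\lambda\|_F^2.$$
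By (10) at $a$ and at $\tau$,
$$v:=\delta_a-\delta_\tau=D^2\delta_a-G^{-1}\int_a^\tau R^\top\rho[\delta].$$

Let $\Pi$ be a coordinate projection. The trace norm of $\Pi D^2\Pi_\lambda$ is at most $\|\Pi D\|_F\|D\Pi_\lambda\|_F$. A singular value decomposition and Lemma 4(ii) therefore control the first term, band by band. For the second term, use (11), Cauchy–Schwarz and $G^{-1}(G-I)G^{-1}\preceq D^2$. We obtain
$$\mathbb E|\Pi v|_a\lesssim\|\Pi D\|_F\,\beta,\qquad\beta=\sqrt{\tau-a}+\sum_{\lambda<\kappa\Lambda}\sqrt{\gamma_\lambda}+\varepsilon\sum_{\lambda\ge\kappa\Lambda}\sqrt{\gamma_\lambda}.$$
Let $v'$ be the part of $v$ in the bands $\lambda<\kappa\Lambda$, and let $v''=v-v'$. With Lemma 2(ii),
$$\mathbb EN_a(v')\lesssim\beta^2,\qquad(\mathbb E|v''|_a)^2\lesssim\frac{\beta^2}{\kappa\Lambda}\sum_\lambda\gamma_\lambda. \tag{20}$$

To estimate $\gamma_\lambda$, let $\tilde r_1\le\dots\le\tilde r_n$ be the square roots of the eigenvalues of $H(I-D^2)H$, or equivalently of the pair $(G_2(a),G_0(\tau))$. Cauchy interlacing, Schur's majorization theorem [15] and concavity of the square root give, for each $j$,
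$$\sum_{i\le j}\tilde r_i\le\sum_{i\le j}r_i(a)\sqrt{1-(D^2)_{ii}}\le\sum_{i\le j}r_i(a)\big(1-\tfrac12(D^2)_{ii}\big).$$
Since $\tau-\sigma\le\max(a-\sigma,0)+(\tau-a)$, the min–max principle gives $\tilde r_i\ge r_i(\tau)-(\tau-a)$. Therefore
$$\sum_{i\le j}r_i(a)(D^2)_{ii}\le2\sum_{i\le j}\mu_i,\qquad\mu_i=\min\Big\{r_i(a),\int_a^\tau(1+|\dot r_i|)\Big\}. \tag{21}$$
In particular, $\sum_\lambda\gamma_\lambda\le4n(\theta(\tau)-\theta(a))\le\Lambda$. By (20), it remains to prove $\sum_E\beta_E^2\lesssim nL\log\kappa$.

We have $\gamma_\lambda\le n\lambda$, at most $n$ bands are nonzero, and $O(\log\kappa)$ bands lie in $[\Lambda/\kappa,\kappa\Lambda)$. Cauchy–Schwarz and (21) give
$$\beta^2\lesssim(\tau-a)+\varepsilon^2n^2\big(\theta(\tau)-\theta(a)\big)+\log\kappa\Big(\frac{n\Lambda}\kappa+\sum_{i:\,\Lambda/\kappa\le r_i(a)<\kappa\Lambda}\mu_i\Big).$$
By Lemma 4(i), the first two terms sum over the epochs to $O(nL)$, and $\sum_En\Lambda_E/\kappa\lesssim L$.

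For an index in the last sum, either $r_i$ stays in $[r_i(a)/2,2r_i(a)]$ on $[a,\tau]$, or it varies by at least $r_i(a)/2$ within that range. In both cases,
$$\mu_i\le2\int_a^\tau(1+|\dot r_i|)\,\mathbf 1\{\Lambda/(2\kappa)\le r_i\le2\kappa\Lambda\}.$$
Epochs of equal size are disjoint, and a given value of $r_i$ meets this condition for at most three sizes. By Lemma 2(i), these terms sum over $E$ and $i$ to $O(nL)$. ∎

## References

[1] P. Trodden, J. M. Maestre and H. Ishii, "On the limits of robust control under adversarial disturbances—extended version," arXiv:2507.03630, 2025.

[2] D. P. Bertsekas, "Infinite-time reachability of state-space regions by using feedback control," *IEEE Trans. Autom. Control*, vol. 17, 1972.

[3] M. Schulze Darup, R. M. Schaich and M. Cannon, "How scaling of the disturbance set affects robust positively invariant sets for linear systems," *Int. J. Robust Nonlinear Control*, vol. 27, 2017.

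[4] L. S. Pontryagin, "Linear differential games. II," *Dokl. Akad. Nauk SSSR*, vol. 175, 1967.

[5] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[6] A. N. Krasovskii and N. N. Krasovskii, *Control Under Lack of Information*. Birkhäuser, 1995.

[7] W. Arveson, "Interpolation problems in nest algebras," *J. Funct. Anal.*, vol. 20, 1975.

[8] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Syst. Control Lett.*, vol. 9, 1987.

[9] Z. Liu and N. Ozay, "On the value of preview information for safety control," arXiv:2103.10625, 2021.

[10] Z. Liu and N. Ozay, "Quantifying the value of preview information for safety control," arXiv:2303.10660, 2023.

[11] N. Athanasopoulos, D. Laverty, G. Provan and Q. Zhu, "Safety certificates for systems under attack via Stackelberg set games," arXiv:2611.18173, 2026.

[12] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge Univ. Press, 2014.

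[13] B. Maurey, "Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$," *Astérisque*, vol. 11, 1974.

[14] T. Kato, *Perturbation Theory for Linear Operators*. Springer, 1966.

[15] R. Bhatia, *Matrix Analysis*. Springer, 1997.
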